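# ON THE LIMITS OF EXTRAGRADIENT-TYPE ALGORITHMS WITH PRESCRIBED PARAMETERS FOR VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Pham proved that an anchored form of Tseng's method converges strongly to a common solution of the variational inequality for a Lipschitz monotone mapping $A$ and the fixed point problem for a nonexpansive mapping $S$. We ask how far the Lipschitz hypothesis can be relaxed when the parameters are fixed in advance. We consider explicit memoryless schemes of the same form, with bounded nonnegative net step sizes, that evaluate $A$ at $m_n$ points in the $n$-th iteration. We prove that some such scheme converges on all solvable problems with uniformly continuous monotone $A$ if and only if $\{m_n\}$ is unbounded. If $m_n\le m$, failure occurs in $\mathbb R^{m+1}$, with $A$ bounded and $S$ a linear projection. For the Wang–Pham algorithm and a given modulus of continuity, we also find a sufficient condition for strong convergence. It is necessary when the step sizes are nonincreasing and the reciprocals of the anchoring weights have bounded increments.

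**Keywords.** Extragradient method; Lower bound; Modulus of continuity; Nonexpansive mapping; Variational inequality.

**2020 Mathematics Subject Classification.** 47H05, 47H09, 47J20, 47J25.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathscr H$, let $A:C\to\mathscr H$ be continuous and monotone, and let $S:C\to C$ be nonexpansive. Write
$$\mathrm{VI}(C,A)=\{x\in C:\langle Ax,w-x\rangle\ge0\ \ \forall w\in C\}.$$
We study the problem of finding a point of
$$\Omega:=\mathrm{Fix}(S)\cap \mathrm{VI}(C,A),\tag{1.1}$$
and we always assume that $\Omega\neq\emptyset$.

The classical algorithms for (1.1) have the form
$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSz_n,\tag{1.2}$$
where $u,x_0\in C$, the weights are nonnegative with sum $1$, and $z_n$ is computed from $x_n$ by means of $A$ and the projection $P_C$. For inverse strongly monotone $A$, Takahashi and Toyoda [14] (with $\alpha_n=0$) and Iiduka and Takahashi [6] (with $\beta_n=0$) took
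$$z_n=P_C(x_n-\lambda_nAx_n).\tag{1.3}$$
For Lipschitz monotone $A$, Nadezhkina and Takahashi [10] (with $\alpha_n=0$) and Zeng and Yao [18] (with $\beta_n=0$) used Korpelevich's step [9]:
$$y_n=P_C(x_n-\lambda_nAx_n),\qquad z_n=P_C(x_n-\lambda_nAy_n).\tag{1.4}$$
The theorem of Zeng and Yao assumes that $\|x_{n+1}-x_n\|\to0$. Wang and Pham [16] avoided this assumption by keeping all three weights positive and using Tseng's step [15]:
$$\begin{cases}y_n=P_C(x_n-\lambda_nAx_n),\\ z_n=P_C(y_n-\lambda_n(Ay_n-Ax_n)),\\ x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSz_n.\end{cases}\tag{1.5}$$
They proved that $x_n\to P_\Omega(u)$ if $A$ is $k$-Lipschitz, $0<\liminf\lambda_n\le\limsup\lambda_n<1/k$, and
$$\alpha_n,\beta_n,\gamma_n\in(0,1),\quad \alpha_n\to0,\quad\sum\alpha_n=\infty,\quad 0<\liminf\beta_n\le\limsup\beta_n<1.\tag{1.6}$$
Thus every parameter is fixed beforehand, and nothing has to be checked along the iterates.

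Can this feature be kept without the Lipschitz hypothesis? For the variational inequality alone it can. Iterative regularization, due to Bakushinskii and Polyak [1] and Bruck [2], evaluates $A$ once per iteration, and in the form of [1] one prescribed choice of parameters serves all continuous monotone mappings of linear growth. Extragradient methods have also been analyzed for Hölder continuous mappings [4, 12, 19] and, with a line search, under uniform continuity assumptions [7, 15]. These results concern a single variational inequality or inclusion.

We show that the presence of $S$ in (1.2) changes the answer. The results concern *positive schemes*, defined in Section 3. These are the methods (1.2), with $\gamma_n<1$, in which $z_n$ is obtained from $x_n$ in $m_n$ explicit stages with prescribed, bounded, nonnegative net step sizes. They include (1.3)–(1.5) with bounded $\{\lambda_n\}$.

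- If $m_n\le m$, every positive scheme fails on a problem in $\mathbb R^{m+1}$ with $A$ bounded and uniformly continuous. The iterates either stay away from $\Omega$ or are unbounded (Theorem 3.1). No regularity of the parameter sequences is assumed.
- If $m_n$ may be unbounded, however slowly it grows, one positive scheme converges strongly for all continuous monotone $A$ of linear growth (Theorem 4.1 and Corollary 4.1).
- For each fixed modulus of continuity, (1.5) converges with suitable parameters. Under (1.6) we characterize them when $\{\lambda_n\}$ is nonincreasing and $\{1/\alpha_n\}$ has bounded increments (Theorem 4.2). For $\nu$-Hölder mappings, $0<\nu<1$, the condition is $\lambda_n^{2/(1-\nu)}\ll\alpha_n\ll\lambda_n^2$.

We know of no earlier lower bound of this kind for (1.1). Section 2 collects the tools, Section 3 proves the lower bound, and Section 4 contains the convergence theorems.

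## 2. PRELIMINARY AND NOTATION

Our notation is as follows:

- $\to$ and $\rightharpoonup$ stand for strong and weak convergence;
- $x^*:=P_\Omega(u)$;
- $A$ has *linear growth* if $\|Ax\|\le K(1+\|x\|)$ on $C$ for some $K$.

A uniformly continuous mapping on a convex set has linear growth, as one sees by subdividing segments. The projection onto $C$ is nonexpansive and satisfies
$$\langle x-P_Cx,w-P_Cx\rangle\le0,\qquad\forall w\in C.\tag{2.1}$$

**Lemma 2.1.** (i) (Minty's lemma, see [8]) *A point $x\in C$ lies in $\mathrm{VI}(C,A)$ if and only if $\langle Aw,x-w\rangle\le0$ for all $w\in C$.*

(ii) (See [5]) *If $x_n\in C$, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.*

(iii) (See [17]) *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\varepsilon_n$ for large $n$, where $\alpha_n\in(0,1)$, $\alpha_n\to 0$, $\sum\alpha_n=\infty$ and $\limsup\varepsilon_n\le0$. Then $s_n\to0$.*

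The next estimate is Tseng's [15]; see also [16, Lemma 3.1].

**Lemma 2.2.** *The points in (1.5) satisfy*
$$\|z_n-x^*\|^2\le\|x_n-x^*\|^2-\|x_n-y_n\|^2+\lambda_n^2\|Ay_n-Ax_n\|^2.$$

*Proof.* The left side is at most $\|y_n-\lambda_n(Ay_n-Ax_n)-x^*\|^2$. This equals the right side minus
$$2\langle x_n-\lambda_nAx_n-y_n,y_n-x^*\rangle+2\lambda_n\langle Ay_n,y_n-x^*\rangle .$$
Both terms are nonnegative, by (2.1) and Lemma 2.1(i). □

We shall use twice the following version, with errors, of the usual argument for anchored iterations (compare [16]).

**Lemma 2.3.** *Assume (1.2) and (1.6), with $z_n\in C$, and put $s_n=\|x_n-x^*\|^2$. Suppose that there are numbers $r_n,e_n\ge0$ with $e_n/\alpha_n\to0$ such that*

(a) *$\|z_n-x^*\|^2\le s_n-r_n^2+e_n(1+s_n)$ for all large $n$;*

(b) *along every subsequence on which $x_n$ and $r_n^2/\alpha_n$ are bounded, $z_n-x_n\to0$ and $\limsup\langle Aw,x_n-w\rangle\le0$ for each $w\in C$.*

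*Then $x_n\to x^*$.*

*Proof.* For large $n$ we have $e_n\le\alpha_n/2$. Convexity of the squared norm and (a) then give
$$s_{n+1}\le\Big(1-\frac{\alpha_n}2\Big)s_n+\frac{\alpha_n}2\big(2\|u-x^*\|^2+1\big),$$
so $\{x_n\}$ is bounded. Moreover, for large $n$,
$$\begin{aligned}s_{n+1}&\le\|\beta_n(x_n-x^*)+\gamma_n(Sz_n-x^*)\|^2+2\alpha_n\langle u-x^*,x_{n+1}-x^*\rangle\\&\le\beta_ns_n+\gamma_n\|z_n-x^*\|^2-\beta_n\gamma_n\|Sz_n-x_n\|^2+2\alpha_n\langle u-x^*,x_{n+1}-x^*\rangle\\&\le(1-\alpha_n)s_n+\alpha_n\varepsilon_n,\end{aligned}$$
where
$$\varepsilon_n=2\langle u-x^*,x_{n+1}-x^*\rangle+\frac{e_n(1+s_n)-\gamma_nr_n^2-\beta_n\gamma_n\|Sz_n-x_n\|^2}{\alpha_n}.$$

Suppose that $\varepsilon_n\ge\eta>0$ along a subsequence. We may assume that $x_n\rightharpoonup\bar x$ along it. On this subsequence $r_n^2$ and $\|Sz_n-x_n\|^2$ are $O(\alpha_n)$. Hence $x_{n+1}-x_n\to0$ and, by (b), $x_n-Sx_n\to0$. Now (b) and Lemma 2.1(i), (ii) show that $\bar x\in\Omega$. Therefore $\eta\le2\langle u-x^*,\bar x-x^*\rangle\le0$, a contradiction. Thus $\limsup\varepsilon_n\le0$, and Lemma 2.1(iii) applies. □

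Both examples in Section 3 are saddle operators in the sense of Rockafellar [13].

**Lemma 2.4.** *Let $B\subset\mathbb R^d$ be compact and convex, let $C=[0,\infty)\times B$, and let $f:\mathbb R^d\to[0,\infty)$ be convex and continuously differentiable. Then*
$$A_f(p,w)=\big(-e^{-p}f(w),\ (1-e^{-p})\nabla f(w)\big)$$
*is monotone, bounded and uniformly continuous on $C$, and*
$$\mathrm{VI}(C,A_f)=\{(p,w)\in C:f(w)=0\}.$$

*Proof.* The function $L(p,w)=(1-e^{-p})f(w)$ is concave in $p$ and convex in $w$, and $A_f=(-\partial_pL,\nabla_wL)$. Hence
$$\langle A_f(p,w),(p-p',w-w')\rangle\ge L(p',w)-L(p,w').$$
Exchanging the two points and adding proves monotonicity. Each component of $A_f$ is a product of bounded uniformly continuous functions.

If $f(w)=0$, then $\nabla f(w)=0$, so $A_f(p,w)=0$. Conversely, testing the variational inequality at $(p,w)$ with the point $(p+1,w)$ gives $f(w)\le0$. □

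## 3. A LOWER BOUND

We first describe the class of algorithms. Fix weights $\alpha_n,\beta_n,\gamma_n\ge0$ with sum $1$ and $\gamma_n<1$, integers $m_n\ge1$, and real numbers $a^n_{ij},b^n_{ij}$ $(0\le j<i\le m_n)$ with $\sum_{j<i}a^n_{ij}=1$. None of these may depend on the problem. Generate $\{x_n\}$ by
$$\begin{cases}y_{n,0}=x_n,\\ y_{n,i}=P_C\Big(\sum_{j<i}\big(a^n_{ij}y_{n,j}-b^n_{ij}Ay_{n,j}\big)\Big),\quad 1\le i\le m_n,\\ x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSy_{n,m_n}.\end{cases}\tag{3.1}$$
Define the *net step sizes* recursively by $c^n_{ij}=b^n_{ij}+\sum_{j<l<i}a^n_{il}c^n_{lj}$. By induction on $i$,
$$y_{n,i}=x_n-\sum_{j<i}c^n_{ij}Ay_{n,j}\tag{3.2}$$
for as long as the right sides of (3.2) lie in $C$.

We call (3.1) a *positive scheme with $m_n$ stages* if there is $\Lambda>0$ such that $0\le c^n_{ij}\le\Lambda$ for all $n,i,j$. For instance, (1.4) and (1.5) both have $m_n=2$, $c^n_{10}=c^n_{21}=\lambda_n$ and $c^n_{20}=0$.

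**Theorem 3.1.** *Let (3.1) be a positive scheme with $m_n\le m$ for all $n$, and let $\dim\mathscr H\ge m+1$. Then there are a problem (1.1) with $\Omega\ne\emptyset$ and a point $x_0=u\in C$ such that*

(i) *$A$ is monotone, bounded and uniformly continuous on $C$;*

(ii) *$S$ is the restriction to $C$ of the orthogonal projection onto a line;*

(iii) *either $\operatorname{dist}(x_n,\Omega)\ge1/2$ for all $n$, or $\{x_n\}$ is unbounded.*

*Proof.* It suffices to work in $\mathbb R^2$ or $\mathbb R^{m+1}$, regarded as a subspace of $\mathscr H$. Put
$$c^n_i=\sum_{j<i}c^n_{ij}\le m\Lambda,\qquad D_n=\sum_{i<m_n}c^n_{m_n,i}\,c^n_i,$$
and
$$W_0=0,\qquad W_{n+1}=(1-\alpha_n)W_n+\gamma_nD_n.\tag{3.3}$$
For (1.5), $D_n=\lambda_n^2$. In our first example $D_n$ bounds the progress towards $\Omega$ from above. In the second it bounds a drift along $\Omega$ from below. Within a fixed iteration we write $y_{n,i}=(p_i,w_i)$.

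CASE 1. $\{W_n\}$ is bounded. Choose $\varepsilon\in(0,1]$ with $\varepsilon W_n\le1/2$ for all $n$. In Lemma 2.4 take
$$d=1,\qquad B=[-m\Lambda,1],\qquad f(w)=\tfrac\varepsilon2\max(w,0)^2 .$$
Let $A=A_f$, $S(p,w)=(0,w)$ and $u=(0,1)$. Then $\Omega=\{0\}\times[-m\Lambda,0]$. On $B$ we have $0\le f\le\varepsilon$ and $0\le f'\le1$.

We claim that $x_n=(0,t_n)$ with $0\le1-t_n\le\varepsilon W_n$. This holds for $n=0$. If it holds for $n$, then $t_n\in[1/2,1]$, and (3.2) gives successively
$$0\le p_i\le\varepsilon c^n_i,\qquad t_n-m\Lambda\le w_i\le t_n .$$
These points lie in $C$, so (3.2) is valid at every stage. Since $1-e^{-p}\le p$,
$$w_{m_n}\ge t_n-\sum_{i<m_n}c^n_{m_n,i}\,p_i\ge t_n-\varepsilon D_n .$$
Consequently $x_{n+1}=(0,t_{n+1})$ with
$$0\le1-t_{n+1}\le(1-\alpha_n)(1-t_n)+\varepsilon\gamma_nD_n\le\varepsilon W_{n+1}.$$
This proves the claim, and $\operatorname{dist}(x_n,\Omega)=t_n\ge1/2$ for all $n$.

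CASE 2. $\{W_n\}$ is unbounded. We first set up cones in which the values of $A$ computed during one iteration cannot cancel. They are built from Krylov vectors, whose use in lower bounds is classical [11]. In $\mathbb R^m$ let
$$M=\tfrac1m\operatorname{diag}(1,2,\dots,m),\qquad v=\tfrac1{\sqrt m}(1,\dots,1),\qquad q(w)=\langle Mw,w\rangle^{1/2}.$$
Then $q$ is a norm and $\|Mw\|\le q(w)\le\|w\|$. By Vandermonde's determinant, the vectors $v_i=(-M)^iv$, $0\le i\le m-1$, form a basis.

Let $\ell$ be the linear functional with $\ell(v_i)=1$ for all these $i$. Let $K_i$ be the cone of nonnegative combinations of $v_0,\dots,v_i$. Since $\|v_i\|\le1$ and $q$ is a norm, there is $\kappa>0$ such that
$$\kappa\,\ell(w)\le q(w)\le\ell(w),\qquad w\in K_{m-1}.\tag{3.4}$$
Also,
$$-Mw\in K_{j+1}\quad\text{and}\quad\ell(-Mw)=\ell(w),\qquad w\in K_j,\ j\le m-2.\tag{3.5}$$

We next define the problem. Let $\sigma_0=1$ and $\sigma_{n+1}=\alpha_n+\beta_n\sigma_n$. Since $\gamma_n<1$, we have $0<\sigma_n\le1$. Choose integers $N_k$ and numbers $\rho_1>\rho_2>\cdots$ tending to $0$ such that
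$$W_{N_k}\ge k^3,\qquad 0<\rho_k\le\frac\kappa2\min_{n\le N_k}\sigma_n\qquad(k\ge1).$$
Let $\psi:[0,\infty)\to[0,1]$ satisfy $\psi(0)=0$ and $\psi(\rho_k)=1/k$, be affine on each $[\rho_{k+1},\rho_k]$, and equal $1$ on $[\rho_1,\infty)$. It is continuous and nondecreasing, and
$$h_n:=\psi(\kappa\sigma_n/2)\ge1/k\qquad\text{for }n\le N_k.\tag{3.6}$$
Put
$$f(w)=\int_0^{q(w)}\psi(r)\,dr .$$
This function is convex and continuously differentiable, with $\nabla f(0)=0$ and
$$\nabla f(w)=\psi(q(w))\frac{Mw}{q(w)}\qquad(w\ne0).$$
In particular $\|\nabla f\|\le1$, and $0<f(w)\le\|w\|$ for $w\neq0$.

In Lemma 2.4 let $B$ be the closed ball of radius $R=1+m\Lambda$ about $0$. Take $A=A_f$, $S(p,w)=(p,0)$ and $u=(1,v)$. Then $\Omega=[0,\infty)\times\{0\}$.

Suppose that $x_n=(\pi_n,\sigma_nv)$ with $\pi_n\ge1$, as is the case for $n=0$. Formula (3.2) reads
$$p_i=\pi_n+\sum_{j<i}c^n_{ij}e^{-p_j}f(w_j),\qquad w_i=\sigma_nv-\sum_{j<i}c^n_{ij}(1-e^{-p_j})\nabla f(w_j).\tag{3.7}$$
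It gives successively
$$\pi_n\le p_i\le\pi_n+m\Lambda R,\qquad\|w_i\|\le R.\tag{3.8}$$
These points lie in $C$, so (3.7) is valid at every stage. It follows that $x_{n+1}=(\pi_{n+1},\sigma_{n+1}v)$ with $\pi_{n+1}\ge1$. Thus (3.7) and (3.8) hold for all $n$.

We now show that
$$w_i\in K_i\quad\text{and}\quad\ell(w_i)\ge\sigma_n+\tfrac12h_nc^n_i,\qquad0\le i\le m_n-1.\tag{3.9}$$
For $i=0$ this is clear. Let $1\le i\le m_n-1$, and assume (3.9) for all $j<i$. Each such $j$ satisfies $j\le m-2$, and $q(w_j)\ge\kappa\sigma_n>0$ by (3.4). Hence (3.4) and (3.5) give
$$-\nabla f(w_j)\in K_i,\qquad\ell(-\nabla f(w_j))=\psi(q(w_j))\frac{\ell(w_j)}{q(w_j)}\ge h_n .$$
Since $c^n_{ij}\ge0$ and $1-e^{-p_j}\ge1/2$, (3.9) follows from (3.7).

From (3.4) and (3.9) we obtain
$$f(w_i)\ge\frac{q(w_i)}2\,\psi\Big(\frac{q(w_i)}2\Big)\ge\frac\kappa4h_n^2c^n_i,\qquad i\le m_n-1.\tag{3.10}$$

Finally, suppose that $\pi_n\le P$ for all $n$, and set $\theta=\frac\kappa4e^{-P-m\Lambda R}$. By (3.7), (3.8) and (3.10), $p_{m_n}\ge\pi_n+\theta h_n^2D_n$. Hence
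$$\pi_{n+1}-1\ge(1-\alpha_n)(\pi_n-1)+\theta h_n^2\gamma_nD_n .$$
Comparing this with (3.3) and using (3.6), we find
$$\pi_{N_k}-1\ge\theta k^{-2}W_{N_k}\ge\theta k\qquad\text{for every }k.$$
This contradicts $\pi_n\le P$. Therefore $\{x_n\}$ is unbounded. □

**Remark 3.1.** In both examples, only points of $C$ are ever projected. The theorem therefore remains true when a projection onto $C$ is replaced by a projection onto a larger set, as in the subgradient extragradient step of [3].

**Remark 3.2.** Theorem 3.1 concerns the form (3.1). It does not cover adaptive step sizes, negative net step sizes, or memory of earlier iterations. Nor does it cover methods that treat $S$ differently. For example, $\Omega=\mathrm{VI}(C,A+I-S)$ whenever $\Omega\ne\emptyset$, so the method of [1] can be applied to $A+I-S$. The resulting iteration is not of the form (3.1).

## 4. TWO STRONG CONVERGENCE THEOREMS

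We first show that the bound on $m_n$ in Theorem 3.1 cannot be weakened. Take integers $1\le l_n\le n+1$ with $l_n\to\infty$, and set
$$\alpha_n=\frac1{n+2},\qquad\beta_n=\gamma_n=\frac{1-\alpha_n}2,\qquad\lambda_n=\alpha_n^{1/2}\,l_n^{-3/4}.$$
Consider the algorithm
$$\begin{cases}y_{n,0}=x_n,\quad y_{n,j+1}=P_C(y_{n,j}-\lambda_nAy_{n,j}),\quad0\le j<l_n,\\ z_n=\frac12(x_n+y_{n,l_n}),\\ x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSz_n.\end{cases}\tag{4.1}$$
This is a positive scheme with $l_n+1$ stages, whose net step sizes are $\lambda_n$, $\lambda_n/2$ and $0$.

**Theorem 4.1.** *Let $A$ be continuous, monotone and of linear growth, let $S$ be nonexpansive, and let $\Omega\ne\emptyset$. For all $u,x_0\in C$, the sequence generated by (4.1) converges strongly to $P_\Omega(u)$.*

*Proof.* Put $\tau_n=l_n\lambda_n=\alpha_n^{1/2}l_n^{1/4}\le(n+2)^{-1/4}$. Choose $K$ with $\|Ax\|\le K(1+\|x-x^*\|)$ on $C$. Since
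$$1+\|y_{n,j+1}-x^*\|\le(1+K\lambda_n)(1+\|y_{n,j}-x^*\|),$$
we have, for $j\le l_n$,
$$\|Ay_{n,j}\|\le G_n:=Ke^K(1+\|x_n-x^*\|),\qquad\|y_{n,j}-x_n\|\le\tau_nG_n.\tag{4.2}$$
For $w\in C$, monotonicity gives
$$\|y_{n,j+1}-w\|^2\le\|y_{n,j}-w\|^2-2\lambda_n\langle Aw,y_{n,j}-w\rangle+\lambda_n^2G_n^2 .$$
Summing over $j$, we get
$$\|y_{n,l_n}-w\|^2\le\|x_n-w\|^2-2\lambda_n\sum_{j<l_n}\langle Aw,y_{n,j}-w\rangle+l_n\lambda_n^2G_n^2.\tag{4.3}$$

Let $r_n=\|z_n-x_n\|=\frac12\|y_{n,l_n}-x_n\|$. For $w=x^*$ the sum in (4.3) is nonnegative, so the parallelogram law yields
$$\|z_n-x^*\|^2\le\|x_n-x^*\|^2-r_n^2+\tfrac12\alpha_nl_n^{-1/2}G_n^2 .$$
Thus Lemma 2.3(a) holds with $e_n=K^2e^{2K}\alpha_nl_n^{-1/2}$.

Along a subsequence as in Lemma 2.3(b), $G_n$ is bounded, $r_n\to0$, and $r_n/\tau_n=O(l_n^{-1/4})\to0$. By (4.2) and (4.3),
$$2\tau_n\langle Aw,x_n-w\rangle\le4r_n\|x_n-w\|+2\tau_n^2G_n\|Aw\|+\tau_n^2G_n^2 .$$
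Dividing by $\tau_n$ verifies (b), and Lemma 2.3 completes the proof. □

**Corollary 4.1.** *For a sequence $\{m_n\}$ of positive integers, the following are equivalent.*

(i) *Some positive scheme with $m_n$ stages converges strongly to $P_\Omega(u)$, in every Hilbert space and for all $u,x_0\in C$, on every solvable problem (1.1) with uniformly continuous $A$.*

(ii) *$\{m_n\}$ is unbounded.*

*Proof.* Theorem 3.1 shows that (i) implies (ii). Conversely, choose $n_0<n_1<\cdots$ with $m_{n_k}\ge k+2$. At iteration $n_k$ perform the $k$-th iteration of (4.1) with $l_k=k+1$, repeating the last point in any unused stages. At all other iterations take $\beta_n=1$ and all $b^n_{ij}=0$. Then Theorem 4.1 gives (i). □

We now return to algorithm (1.5). By Theorem 3.1, no choice of weights and bounded step sizes serves all uniformly continuous mappings. We determine what is possible once a modulus of continuity is given.

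A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0<\omega(1)$. It is subadditive, and $\omega(r)/r$ is nonincreasing. We call $A$ *$\omega$-continuous* if, for some $k>0$,
$$\|Ax-Ay\|\le k\,\omega(\|x-y\|)\qquad\text{whenever }x,y\in C,\ \|x-y\|\le1.\tag{4.4}$$
Every uniformly continuous $A$ on $C$ is $\omega$-continuous for some modulus $\omega$. Define the nondecreasing function
$$\delta(\lambda)=\max\{r\in[0,1]:r\le\lambda\omega(r)\},\qquad\lambda>0 .$$
For $r\in[0,1]$, the inequality $r\le\lambda\omega(r)$ holds exactly when $r\le\delta(\lambda)$. If $\omega(r)=r^\nu$ with $0<\nu<1$, then $\delta(\lambda)^2=\lambda^{2/(1-\nu)}$ for $\lambda\le1$. This is the error term familiar from [4, 12].

**Theorem 4.2.** *Let $\omega$ be a modulus, let $\lambda_n>0$, and assume (1.6). Consider the following statements.*

(i) *$\alpha_n/\lambda_n^2\to0$, and $\delta(k\lambda_n)^2/\alpha_n\to0$ for every $k>0$.*

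(ii) *For every solvable problem (1.1) with $\omega$-continuous $A$, and all $u,x_0\in C$, the sequence generated by (1.5) converges strongly to $P_\Omega(u)$.*

*Then (i) implies (ii). If $\{\lambda_n\}$ is nonincreasing and $\sup_n|1/\alpha_{n+1}-1/\alpha_n|<\infty$, then (ii) implies (i), even when (ii) is assumed only for $C=\mathscr H=\mathbb R^2$.*

*Proof.* Assume (i), and let $A$ satisfy (4.4). Since $\delta(\lambda)=1$ for $\lambda\ge1/\omega(1)$, the second condition in (i) forces $\lambda_n\to0$. Take $n$ so large that $4k\omega(1)\lambda_n\le1$, and put
$$\delta_n=\delta(2k\lambda_n),\qquad d_n=\|x_n-y_n\|.$$
Then $\delta_n<1$, and $2k\lambda_n\omega(\delta_n)=\delta_n$ by continuity. We have
$$\lambda_n\|Ay_n-Ax_n\|\le\tfrac12\max(d_n,\delta_n).$$
For $d_n\le1$ this follows from (4.4) and the definition of $\delta_n$. For $d_n>1$ it follows from $\|Ay_n-Ax_n\|\le2k\omega(1)d_n$, which is obtained by subdividing the segment. Lemma 2.2 now gives
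$$\|z_n-x^*\|^2\le\|x_n-x^*\|^2-\tfrac34d_n^2+\tfrac14\delta_n^2 .$$
Hence Lemma 2.3(a) holds with $r_n^2=\frac34d_n^2$ and $e_n=\frac14\delta_n^2$.

Along a subsequence as in Lemma 2.3(b), the first condition in (i) yields $d_n/\lambda_n\to0$. Thus $Ay_n-Ax_n\to0$ and $z_n-x_n\to0$. For $w\in C$, monotonicity and (2.1) give
$$\langle Aw,y_n-w\rangle\le\langle Ay_n,y_n-w\rangle\le\Big(\frac{d_n}{\lambda_n}+\|Ay_n-Ax_n\|\Big)\|y_n-w\|\to0 .$$
Since $d_n\to0$, condition (b) holds, and (ii) follows.

For the converse, assume (ii) and the two additional hypotheses. Choose $K\ge1/\alpha_0$ that bounds the absolute increments of $\{1/\alpha_n\}$, and let $L_n=\lfloor1/(2K\alpha_n)\rfloor$. Then $L_n\le(n+1)/2$, and
$$(L_n+1)\alpha_n\to\frac1{2K},\qquad\tfrac23\alpha_n\le\alpha_j\le2\alpha_n\quad\text{for }|j-n|\le L_n.\tag{4.5}$$
In both examples below $C=\mathbb R^2$, so $z_n=x_n-\lambda_nAy_n$.

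We first prove that $\alpha_n/\lambda_n^2\to0$. Take the usual rotation $A(p,t)=(t,-p)$, which is $\omega$-continuous because $r\le\omega(r)/\omega(1)$ on $[0,1]$. Let $S(p,t)=(0,t)$ and $x_0=u=(0,1)$. Then $\Omega=\{0\}$ and $x_n=(0,t_n)$, where
$$\alpha_j(1-t_j)=t_{j+1}-t_j+\gamma_j\lambda_j^2t_j .$$
By (ii), $\eta_n:=\sup_{j\ge n}|t_j|\to0$. Summing over $n\le j\le n+L_n$ gives, for large $n$,
$$\tfrac23(1-\eta_n)(L_n+1)\alpha_n\le2\eta_n+\eta_n(L_n+1)\lambda_n^2 .$$
The left side tends to $1/(3K)$. Hence $(L_n+1)\lambda_n^2\to\infty$, and (4.5) gives $\alpha_n/\lambda_n^2\to0$.

We next fix $k>0$, write now $\delta_n=\delta(k\lambda_n)$, and prove that $\delta_n^2/\alpha_n\to0$. Define
$$\varphi(t)=2k\operatorname{sign}(t)\,\omega(\min(|t|,1)),\qquad A(p,t)=(0,\varphi(t)),$$
$$S(p,t)=\Big(\sqrt{p^2+\tfrac34t^2},\ \tfrac t2\Big).$$
The mapping $A$ is monotone, and it is $\omega$-continuous by subadditivity. The mapping $S$ is nonexpansive, since it is the isometry $(p,t)\mapsto(p,\frac{\sqrt3}2t,\frac t2)$ followed by $(a,b,c)\mapsto(\sqrt{a^2+b^2},c)$. Here $\Omega=[0,\infty)\times\{0\}$.

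Take $x_0=u=(1,1)$, so that $x^*=(1,0)$. Writing $x_n=(p_n,t_n)$ and $v_n=t_n-\lambda_n\varphi(t_n-\lambda_n\varphi(t_n))$, we have
$$t_{n+1}=\alpha_n+\beta_nt_n+\tfrac12\gamma_nv_n,\qquad p_{n+1}=\alpha_n+\beta_np_n+\gamma_n\sqrt{p_n^2+\tfrac34v_n^2}.\tag{4.6}$$
Suppose that $t_n>0$, and put $y=t_n-\lambda_n\varphi(t_n)$. If $y\le0$, then $v_n\ge t_n$. If $y>0$, then $v_n\ge y$, because $y\le t_n$. By induction, all $t_n$ and $v_n$ are positive.

If $t_n\le\delta_n$, then $\lambda_n\varphi(t_n)\ge2t_n$, so $y\le-t_n$ and $v_n\ge3t_n$. As $t_n\le1$, (4.6) then gives $t_{n+1}\ge t_n$. If $t_n>\delta_n$, then $t_{n+1}\ge\beta_n\delta_n$. Since $\{\delta_n\}$ is nonincreasing and $t_0=1$, induction yields
$$t_n\ge\beta_*\delta_n\quad\text{for all }n,\qquad\text{where }\beta_*=\inf_n\beta_n>0.\tag{4.7}$$

By (ii), $p_n\to1$ and $t_n\to0$, and therefore $v_n\to0$ by (4.6). For large $j$, (4.6) gives
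$$p_{j+1}-p_j+\alpha_j(p_j-1)=\gamma_j\Big(\sqrt{p_j^2+\tfrac34v_j^2}-p_j\Big)\ge\tfrac14\gamma_jv_j^2$$
and
$$t_{j+1}^2\le\big(\beta_jt_j+\tfrac12\gamma_jv_j\big)^2+2\alpha_jt_{j+1}\le\beta_jt_j^2+\tfrac14\gamma_jv_j^2+2\alpha_jt_{j+1}.$$
Combining these, we get
$$(1-\beta_j)t_j^2\le(t_j^2-t_{j+1}^2)+(p_{j+1}-p_j)+\alpha_j(2t_{j+1}+p_j-1).$$
Sum over $n-L_n\le j\le n$. The right side tends to $0$, because $n-L_n\to\infty$ and the sum of the $\alpha_j$ is bounded by (4.5). By (4.7), the left side is at least
$$\big(1-\sup_j\beta_j\big)\beta_*^2\,(L_n+1)\delta_n^2 ,$$
and $\sup_j\beta_j<1$ by (1.6). Hence $(L_n+1)\delta_n^2\to0$, and (4.5) gives $\delta_n^2/\alpha_n\to0$. □

**Corollary 4.2.** *Let $0<\nu<1$, $0<a\le1$ and $b\ge0$. In (1.5) take $\alpha_n=(n+2)^{-a}$, $\lambda_n=(n+2)^{-b}$, and weights satisfying (1.6). Then $x_n\to P_\Omega(u)$ for all $u,x_0\in C$ on every solvable problem (1.1) that satisfies (4.4) with $\omega(r)=r^\nu$ if and only if*
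$$\frac{(1-\nu)a}2<b<\frac a2 .$$

*Proof.* The additional hypotheses of Theorem 4.2 hold, and its condition (i) reads $2b<a<2b/(1-\nu)$. □

**Remark 4.1.** Condition (i) of Theorem 4.2 can be met for every modulus. Indeed, $\delta(k\lambda)\le k\omega(1)\lambda$, so concavity gives
$$\delta(k\lambda)\le k\lambda\,\omega(\delta(k\lambda))\le k\max\{1,k\omega(1)\}\,\lambda\,\omega(\lambda),\qquad0<\lambda\le1 .$$
Take $\alpha_n=1/(n+2)$ and define $\lambda_n\in(0,1)$ by $\lambda_n^2\omega(\lambda_n)=\omega(1)\alpha_n$. Both ratios in (i) are then $O(\omega(\lambda_n))$ and tend to $0$.

The Lipschitz hypothesis of [16] can therefore be replaced by any one modulus of continuity, with no knowledge of the constant $k$, provided the step sizes are chosen for that modulus. By Theorem 3.1, no single choice of weights and bounded step sizes serves all moduli.
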